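\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}

\newcommand{\HK}{\mathcal H_K}
\newcommand{\cN}{\mathcal N}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\fb}{\overline f}
\newcommand{\fh}{\widehat f_{D,\lambda}}
\newcommand{\Lt}{\widetilde L}
\newcommand{\ip}[2]{\langle #1,#2\rangle_K}
\newcommand{\avg}{\frac1m\sum_{j=1}^m}

\title{Distributed Kernel Ridge Regression with One Communication\\ and Arbitrarily Many Machines}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies how many local machines distributed kernel ridge regression (DKRR) can use without losing the optimal learning rate $N^{-r/(2r+s)}$. Here $N$ is the sample size, and $r\in[\frac12,1]$ and $s\in(0,1]$ are the regularity and capacity exponents. With $\Lambda=N^{(2r+s-1)/(2r+s)}$, Lin, Wang and Zhou showed that $\ell$ rounds of communication allow about $\Lambda^{(\ell+1)/(\ell+2)}/\log^3N$ machines. We first prove that the exact order for their algorithm is $\Lambda$, for every $\ell$ and with no logarithmic loss. We then remove the restriction altogether. If each machine also sends one randomly signed sum of its kernel sections, a single round yields the optimal rate, in expectation and in probability, for every number of machines from $1$ to $N$. No further assumptions and no unlabeled data are needed.
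\end{abstract}

\noindent\textbf{Keywords:} learning theory, distributed learning, kernel ridge regression, communication, Hessian sketch

\section{Introduction}

When a sample is held by many parties, a simple way to learn from all of it is to run kernel ridge regression (KRR) on each part and average the results. This method, DKRR, is as accurate as KRR on the pooled sample provided the number $m$ of parts is small enough \citep{Zhang2015,Lin2017,Mucke2018}. In applications, however, $m$ is usually fixed by the way the data were collected, so an upper bound on $m$ limits where the method can be used.

\citet{LWZ2020} relaxed this bound by adding $\ell$ rounds of a Newton-type iteration to DKRR. Their main theorem says that the resulting algorithm, DKRR($\ell$), has error of order $N^{-r/(2r+s)}\log^{\ell+2}(4/\delta)$ with confidence $1-\delta$ when
\begin{equation}\label{eq:old}
 m\le \frac{\Lambda^{\frac{\ell+1}{\ell+2}}}{C\log^3N},\qquad \Lambda:=N^{\frac{2r+s-1}{2r+s}}.
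\end{equation}
The strategy has since been adapted to several other kernel methods. To our knowledge, no result under the same assumptions allows $m$ to exceed the order $\Lambda$ with a bounded number of exchanged functions per machine and no auxiliary data. The quantity $\Lambda$ can be small: it is $N^{1/3}$ for $r=s=\frac12$, and for $r=\frac12$ its exponent tends to zero with $s$.

We make three contributions. The first is a sharp analysis of DKRR($\ell$) itself. We replace (\ref{eq:old}) by $m\le c\Lambda$ and the factor $\log^{\ell+2}(4/\delta)$ by $\log(4/\delta)$, simultaneously for all $\ell\ge0$. The proof controls the average of the local inverse operators, which behaves well even when the individual inverses do not.

The second is a matching lower bound. In the worst case, the error of DKRR($\ell$) is at least of order $(m/N)^r$, however the regularization parameter and the number of rounds are chosen. Going beyond $\Lambda$ therefore requires a different strategy.

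The third, our main result, is such a strategy. It exchanges no more functions than DKRR(1), and it attains the optimal rate after one round for \emph{every} $m\le N$. For $r=s=\frac12$ and one round, the admissible number of machines thus grows from $N^{2/9}/\log^3N$ to $N$.

Section \ref{sec:alg} motivates and describes the strategy. Section \ref{sec:main} states the results, and Section \ref{sec:related} compares them with earlier work. Section \ref{sec:tools} contains the operator estimates and error decompositions, from which the theorems are derived in Section \ref{sec:proofs}. The lemmas are proved in Appendix A, and Appendix B gives an implementation.

\section{DKRR with Sketched Communications}\label{sec:alg}

This section recalls DKRR($\ell$), explains what limits it, and introduces the new algorithm.

\subsection{Limitations of averaging local inverses}

Let $K$ be a Mercer kernel on a compact metric space $\mathcal X$, with reproducing kernel Hilbert space $(\HK,\|\cdot\|_K)$. Write $K_x=K(x,\cdot)$ and fix $\kappa\ge1$ such that $K(x,x)\le\kappa^2$ for all $x$. For $f,g\in\HK$, let $f\otimes g$ be the operator $\ip{g}{\cdot}f$. The sample $D$, of size $N$, is the disjoint union of the sets $D_j=\{(x_{ij},y_{ij})\}_{i=1}^n$, $1\le j\le m$, where $n=N/m$. Put
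\[
 L_j=\frac1n\sum_{i=1}^nK_{x_{ij}}\otimes K_{x_{ij}},\qquad
 v_j=\frac1n\sum_{i=1}^ny_{ij}K_{x_{ij}},\qquad
 L_D=\avg L_j,\qquad v_D=\avg v_j .
\]
The local and pooled KRR estimators with parameter $\lambda>0$ are $f_{D_j,\lambda}=(L_j+\lambda I)^{-1}v_j$ and $f_{D,\lambda}=(L_D+\lambda I)^{-1}v_D$. The algorithm DKRR($\ell$) of \citet{LWZ2020} is
\begin{equation}\label{eq:dkrrl}
 \fb^0_{D,\lambda}=\avg f_{D_j,\lambda},\qquad
 \fb^\ell_{D,\lambda}=\fb^{\ell-1}_{D,\lambda}-\avg(L_j+\lambda I)^{-1}\big[(L_D+\lambda I)\fb^{\ell-1}_{D,\lambda}-v_D\big].
\end{equation}
This is Newton's method with the inverse Hessian $(L_D+\lambda I)^{-1}$ replaced by the average of the local inverses.

Consider a feature that occurs with probability about $1/n$. A fixed proportion of the machines never observe it, and their inverses have size $1/\lambda$ in its direction. The true inverse has size about $n$ there. The step in (\ref{eq:dkrrl}) therefore overshoots once $n\lambda\ll1$, that is, once $m\gg N\lambda$. Theorem \ref{thm:lower} makes this precise.

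\subsection{Motivations from operator representations}

The remedy is to average first and invert afterwards. Sending $L_j$ would take up to $n$ functions, but one function gives an unbiased estimate of it. Let $\varepsilon_{ij}$ be independent uniform signs, independent of $D$, and set
\begin{equation}\label{eq:sketch}
 \xi_j=\frac1{\sqrt n}\sum_{i=1}^n\varepsilon_{ij}K_{x_{ij}},\qquad \Lt=\avg\xi_j\otimes\xi_j .
\end{equation}
Since $\varepsilon_{ij}^2=1$, the diagonal terms cancel in the difference
\begin{equation}\label{eq:offdiag}
 \xi_j\otimes\xi_j-L_j=\frac1n\sum_{i\ne k}\varepsilon_{ij}\varepsilon_{kj}\,K_{x_{ij}}\otimes K_{x_{kj}} .
\end{equation}
If $d$ denotes the effective dimension, (\ref{eq:offdiag}) suggests that a Newton step based on $\Lt$ shrinks a fixed error by the factor $\sqrt{d/m}$. On the other hand, DKRR with a parameter of order $1/n$ has bias $O(n^{-1/2})$. The product of these two quantities is $\sqrt{d/N}$, the statistical error of pooled KRR, and it does not depend on $m$. More machines give a worse initial estimator, but they give a correspondingly better Hessian.

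\subsection{DKRR with sketched communications}

Given $\lambda>0$, let
\begin{equation}\label{eq:mu}
 \mu=\max\{\lambda,\,6\kappa^2/n\}.
\end{equation}
The algorithm, called SDKRR, has three steps.

Step 1. Machine $j$ sends $f_{D_j,\mu}$ and $\xi_j$ to the global machine, which forms $\fb^0_{D,\mu}$. If $n\lambda\ge6\kappa^2$, the algorithm stops and returns $\fh:=\fb^0_{D,\lambda}$.

Step 2. Otherwise $\fb^0_{D,\mu}$ is broadcast, and machine $j$ replies with $(L_j+\lambda I)\fb^0_{D,\mu}-v_j$.

Step 3. The global machine averages the replies and returns
\begin{equation}\label{eq:sdkrr}
 \fh:=\fb^0_{D,\mu}-(\Lt+\lambda I)^{-1}\big[(L_D+\lambda I)\fb^0_{D,\mu}-v_D\big].
\end{equation}

Each machine sends at most three functions and receives at most one. In DKRR(1) it sends three and receives two. Since $\Lt$ has rank at most $m$, Step 3 amounts to solving an $m\times m$ linear system.

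\section{Main Results}\label{sec:main}

We keep the setting and the three assumptions of \citet{LWZ2020}. The sample is drawn independently from a Borel probability measure $\rho$ on $\mathcal X\times\mathbb R$, with marginal $\rho_X$ and regression function $f_\rho(x)=E[y|x]$. The norm of $L^2_{\rho_X}$ is $\|\cdot\|_\rho$. The operator $L_Kf=\int f(x)K_x\,d\rho_X$ acts on $\HK$ and on $L^2_{\rho_X}$, and the effective dimension is $\cN(\tau)=\Tr((L_K+\tau I)^{-1}L_K)$.

\begin{assumption}\label{as:1}
$E[y^2]<\infty$, and there are $M,\gamma>0$ such that, for all $x$,
\[
 E\Big[e^{|y-f_\rho(x)|/M}-\frac{|y-f_\rho(x)|}M-1\,\Big|\,x\Big]\le\frac{\gamma^2}{2M^2}.
\]
\end{assumption}

\begin{assumption}\label{as:2}
There are $s\in(0,1]$ and $C_0\ge1$ such that $\cN(\tau)\le C_0\tau^{-s}$ for all $\tau>0$.
\end{assumption}

\begin{assumption}\label{as:3}
There are $r\in[\frac12,1]$ and $H>0$ such that $f_\rho=L_K^rh_\rho$ with $\|h_\rho\|_\rho\le H$.
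\end{assumption}

The rate $N^{-r/(2r+s)}$ is the optimal one under these assumptions \citep{Caponnetto2007}. From now on,
\[
 \lambda=N^{-\frac1{2r+s}},\qquad\text{so that}\qquad \Lambda=N\lambda\ge1,\qquad \lambda^r=N^{-\frac r{2r+s}}.
\]
All constants, including those hidden in the symbol $\lesssim$, depend only on $r,s,\kappa,M,\gamma,C_0$ and $H$. In particular, they do not depend on $N$, $m$, $\ell$ or $\delta$.

\subsection{Optimal learning rates for DKRR($\ell$) in probability}

The first theorem concerns the unmodified algorithm (\ref{eq:dkrrl}).

\begin{theorem}\label{thm:upper}
Let Assumptions \ref{as:1}--\ref{as:3} hold, and suppose that
\begin{equation}\label{eq:new}
 m\le\frac{1}{30\kappa^2}\,N^{\frac{2r+s-1}{2r+s}} .
\end{equation}
If $C_1\exp(-\Lambda^{1/4})\le\delta<1$, then with confidence $1-\delta$, for all $\ell\ge0$ simultaneously,
\[
 \|\fb^\ell_{D,\lambda}-f_\rho\|_\rho\le C_2N^{-\frac r{2r+s}}\log\frac4\delta,
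 \qquad
 \|\fb^\ell_{D,\lambda}-f_{D,\lambda}\|_\rho\le C_22^{-\ell}N^{-\frac r{2r+s}}\log\frac4\delta .
\]
\end{theorem}

For each fixed $\ell$, the range (\ref{eq:new}) exceeds (\ref{eq:old}) by a power of $N$. It also exceeds the range $m\lesssim\Lambda/\log^3N$ that \citet{LWZ2020} obtained in expectation. Thus the difference between their ranges in expectation and in probability comes from the analysis and not from the algorithm.

\subsection{Sharpness of the range for DKRR($\ell$)}

The order of the bound (\ref{eq:new}) cannot be increased.

\begin{theorem}\label{thm:lower}
Let $r\in[\frac12,1]$ and $s\in(0,1]$. There is a Mercer kernel with $\kappa=1$ and, for every $n$, a measure $\rho$ satisfying Assumptions \ref{as:1}--\ref{as:3} with $C_0=3$, $H=\sqrt2$ and arbitrary $M,\gamma$, such that for every $m$, with probability at least $1-4e^{-m/1536}$,
\[
 \inf_{\tau>0}\,\inf_{\ell\ge0}\|\fb^\ell_{D,\tau}-f_\rho\|_\rho\ \ge\ \frac{n^{-r}}{576}
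 =\frac1{576}\Big(\frac m\Lambda\Big)^rN^{-\frac r{2r+s}} .
\]
\end{theorem}

Hence DKRR($\ell$) loses the optimal rate whenever $m/\Lambda\to\infty$, even if the parameter and the number of rounds are chosen with knowledge of $D$ and $f_\rho$. This is a worst-case statement over the class on which Theorem \ref{thm:upper} holds uniformly. For a particular kernel and distribution the iteration may still help, as the simulations of \citet{LWZ2020} indicate.

\subsection{Optimal learning rates for arbitrarily many machines}

Our main theorem has no condition on $m$.

\begin{theorem}\label{thm:main}
Let Assumptions \ref{as:1}--\ref{as:3} hold. For all $m,n\ge1$ and $N=mn$, the output of SDKRR satisfies
\[
 E\big[\|\fh-f_\rho\|_\rho^2\big]\le C_3N^{-\frac{2r}{2r+s}} .
\]
Moreover, if $4\exp(-\Lambda^{1/4})\le\delta<1$, then with confidence $1-\delta$,
\[
 \|\fh-f_\rho\|_\rho\le C_4N^{-\frac r{2r+s}}\log^2\frac4\delta .
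\]
Expectation and confidence refer jointly to the sample and the signs.
\end{theorem}

The theorem covers local samples that are much smaller than the effective dimension, and even samples of bounded size. Together with Theorem \ref{thm:lower}, it shows that for $m/\Lambda\to\infty$ one round of SDKRR has a better worst-case rate than any number of rounds of (\ref{eq:dkrrl}). It also gives an almost sure rate.

\begin{corollary}\label{cor:as}
Under Assumptions \ref{as:1}--\ref{as:3}, for any sequence $m=m_N$ of divisors of $N$, almost surely
$\|\fh-f_\rho\|_\rho=O\big(N^{-\frac r{2r+s}}\log^2N\big)$.
\end{corollary}

\section{Related Work and Discussions}\label{sec:related}

Optimal rates for DKRR in expectation were proved by \citet{Zhang2015} under moment conditions on the eigenfunctions. Without such conditions they were proved by \citet{Lin2017} and \citet{Mucke2018}, in ranges contained in $m\lesssim N^{(2r-1)/(2r+s)}$. \citet{LinCevher2020} and \citet{LWZ2020} essentially reached the exponent of $\Lambda$, and \citet{SunWu2020} reached $\Lambda$ itself for $r=\frac12$, $s=1$. \citet{Li2023} enlarged the admissible ranges, in expectation and in probability, for an averaged estimator with shared Nystr\"om centers. The iteration (\ref{eq:dkrrl}) has been adapted to random features \citep{Liu2021}, Nystr\"om approximation \citep{Yin2021} and robust gradient descent \citep{Meng2026}, with ranges of $m$ that grow with $\ell$.

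The exponent of $\Lambda$ is thus familiar. What Theorem \ref{thm:upper} adds is the logarithm-free range in probability, uniformly over all iterates. Lower bounds for plain averaging with specific kernels are due to \citet{Shang2017} and \citet{Liu2018}, whereas Theorem \ref{thm:lower} also covers every $\ell\ge1$.

Earlier ways of handling very many machines use other resources. Gradient descent on the pooled risk works for every $m$, but the number of rounds is a power of $N$. \citet{Chang2017} enlarge the range with unlabeled data, and \citet{Park2024} obtain nearly optimal rates in a massively distributed setting by repeated distillation on public inputs. The one-step estimator of \citet{Huang2015} for parametric models has the same outline as SDKRR, but each machine sends its entire Hessian.

Newton steps with a sketched Hessian and an exact gradient go back to \citet{Pilanci2016}, and (\ref{eq:sketch}) is a sparse sign embedding \citep{Clarkson2013} whose buckets are the machines. The closest algorithm is the federated Newton sketch of \citet{Li2024}, which also pools local sketches at a server. Its guarantees require each machine to send, in each round, a number of vectors at least of the order of the effective dimension, and the number of rounds grows with the target accuracy. The new point in Theorem \ref{thm:main} is that one vector per machine and one round suffice for all $m$. This rests on the choice (\ref{eq:mu}) and on the cancellation (\ref{eq:offdiag}). We do not need $\Lt$ to be an accurate spectral approximation of $L_D$.

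Several proof ideas come from elsewhere. The exchangeability argument in Lemma \ref{lem:mean} follows \citet{Mourtada2022}, whose results essentially contain the last two bounds of that lemma. Similar rank-one expansions are used to study inversion bias by \citet{Derezinski2021} and \citet{Niu2025}. That an average of local inverses is more accurate than its terms is the basis of the analyses of \citet{Shamir2014} and \citet{Wang2018}. Lemma \ref{lem:sketch} applies a standard truncation argument for lower tails of quadratic forms, in the spirit of \citet{Koltchinskii2015} and \citet{Oliveira2016}.

We close with the scope of Theorem \ref{thm:main}. As in \citet{LWZ2020}, messages are functions. We do not count bits, and we make no privacy claim. A direct solution of the system in Step 3 costs $O(m^3)$. For $m\le\sqrt N$ this does not change the order of the cost of DKRR(1), and $m\asymp\sqrt N$ gives parallel time $O(N^{3/2})$ with the optimal rate for all $r$ and $s$ (Appendix B). By Theorem \ref{thm:lower}, DKRR($\ell$) admits this choice of $m$ only if $2r+s\ge2$. For $m\gg\sqrt N$ the global machine becomes the bottleneck, and for $m=N$ formula (\ref{eq:sdkrr}) is pooled KRR.

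\section{Operator Similarities and Error Decomposition}\label{sec:tools}

For a random number, element of $\HK$ or operator $X$, write $\|X\|_{(p)}=(E\|X\|^p)^{1/p}$. The inner norm is the absolute value, $\|\cdot\|_K$ or the operator norm, respectively. For $\tau\ge\lambda$ set
\[
 A_\tau=L_K+\tau I,\qquad \eta_\tau=\frac{\kappa^2}{n\tau},\qquad f_\tau=A_\tau^{-1}L_Kf_\rho .
\]
For $f\in\HK$ we have $\|A_\tau^{1/2}f\|_K^2=\|f\|_\rho^2+\tau\|f\|_K^2$. Also $\|A_\tau^{-1/2}K_x\|_K^2\le\kappa^2/\tau$ and $E\|A_\tau^{-1/2}K_x\|_K^2=\cN(\tau)\le\cN(\lambda)$.

By Assumption \ref{as:3}, $f_\rho=L_K^{r-1/2}w$ with $\|w\|_K\le H$. Hence $\|f_\rho\|_K\lesssim1$ and
\begin{equation}\label{eq:approx}
 a_\tau:=\|A_\tau^{1/2}(f_\tau-f_\rho)\|_K=\tau\|A_\tau^{-1/2}f_\rho\|_K\lesssim\min\{\tau^r,\tau^{1/2}\}.
\end{equation}
Since $N^{-1}=\lambda^{2r+s}$ and $\Lambda=\lambda^{-(2r+s-1)}\ge\lambda^{-s}$, we also have
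\begin{equation}\label{eq:rel}
 \frac{1+\cN(\lambda)}n\lesssim m\lambda^{2r},\qquad
 \frac1{n\sqrt\lambda}\le\frac{m\lambda^r}{\sqrt\Lambda},\qquad
 \cN(\lambda)\le C_0\Lambda,\qquad \log N\lesssim\Lambda^{1/4}.
\end{equation}

\subsection{Similarities of operators}

We compare empirical and population operators through
\begin{gather*}
 B_{j,\tau}=A_\tau^{-1/2}(L_j+\tau I)A_\tau^{-1/2},\qquad P_{j,\tau}=B_{j,\tau}^{-1},\\
 B_D=\avg B_{j,\lambda},\qquad \overline P=\avg P_{j,\lambda},\qquad
 \widetilde P=A_\lambda^{1/2}(\Lt+\lambda I)^{-1}A_\lambda^{1/2}.
\end{gather*}
The first lemma is a standard consequence of the operator Bernstein inequality.

\begin{lemma}\label{lem:crude}
Let $\tau\ge\lambda$, $u\ge1$ and $\pi(u)=14C_0Ne^{-u}$. Write $\chi(t)=\sqrt{2t}+2t/3$. Each of the inequalities
\[
 \|B_{j,\tau}-I\|\le\chi(\eta_\tau u),\qquad \|B_D-I\|\le\chi(\kappa^2u/\Lambda),\qquad \|P_{j,\tau}\|\le2+32\eta_\tau u
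\]
holds with confidence $1-\pi(u)$. Consequently, for $p\ge1$,
\[
 \|P_{j,\tau}\|_{(p)}\lesssim1+\eta_\tau(p+\log N),\qquad \|B_D\|_{(p)}\lesssim1+(p+\log N)/\Lambda .
\]
\end{lemma}

When $\eta_\tau$ is of constant order, the bound on $\|P_{j,\tau}\|$ is only logarithmic in $N$. The logarithm disappears if the expectation, or the average over machines, is taken before the norm.

\begin{lemma}\label{lem:mean}
If $\eta_\tau\le\frac16$ and $R=(L_j+\tau I)^{-1}$, then
\[
 \|E[P_{j,\tau}]-I\|\le3\eta_\tau,\qquad E[P_{j,\tau}^2]\preceq4I,\qquad E\,\Tr(A_\tau RL_jR)\le4\cN(\tau).
\]
\end{lemma}

\begin{lemma}\label{lem:avg}
There is a constant $C_*$ such that, under (\ref{eq:new}), with confidence $1-C_*\exp(-\Lambda^{1/4})$,
\begin{equation}\label{eq:good}
 \|B_D-I\|\le\tfrac15\qquad\text{and}\qquad \overline P\preceq\tfrac54I .
\end{equation}
\end{lemma}

For the sketched operator a one-sided bound is enough. It holds in the regime where Step 3 is executed.

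\begin{lemma}\label{lem:sketch}
If $n\lambda<6\kappa^2$, then $\|\widetilde P\|_{(p)}\lesssim1$ for $1\le p\le4\Lambda^{1/4}$.
\end{lemma}

We also need two moment bounds for sums of vectors.

\begin{lemma}\label{lem:vec}
Let $Z,Z_1,Z_2,\dots$ be independent and identically distributed in a separable Hilbert space, and let $p\ge2$.
\begin{enumerate}
\item[(a)] If $E\|Z\|^k\le\frac12k!\,\sigma^2U^{k-2}$ for all integers $k\ge2$, then
\[
 \Big\|\frac1n\sum_{i=1}^n(Z_i-EZ)\Big\|_{(p)}\lesssim\sigma\sqrt{p/n}+Up/n .
\]
\item[(b)] If $\|Z\|_{(2)}\le a\sqrt m$ and $\|Z\|_{(p+\log m)}\le a(p+m)$, then
\[
 \Big\|\avg(Z_j-EZ)\Big\|_{(p)}\lesssim ap .
\]
\end{enumerate}
\end{lemma}

\subsection{Error decomposition for DKRR}

Define $g_{j,\tau}=v_j-(L_j+\tau I)f_\tau$ and $g_D=v_D-(L_D+\lambda I)f_\lambda$. Since $\tau f_\tau=L_K(f_\rho-f_\tau)$, the vector $g_{j,\tau}$ is the centered empirical mean of $(y-f_\tau(x))K_x$ over $D_j$.

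Assumption \ref{as:1} gives $E[|y-f_\rho(x)|^k|x]\le\frac12k!\,\gamma^2M^{k-2}$ for $k\ge2$, and we have $\|f_\tau-f_\rho\|_\infty\le\kappa\|f_\rho\|_K$. Thus Lemma \ref{lem:vec}(a) applies to $(y-f_\tau(x))A_\tau^{-1/2}K_x$ with $\sigma\lesssim\sqrt{\cN(\lambda)}$ and $U\lesssim\lambda^{-1/2}$. By (\ref{eq:rel}), for $\tau\ge\lambda$ and $p\ge2$,
\begin{equation}\label{eq:g}
 \|A_\tau^{-1/2}g_{j,\tau}\|_{(p)}\lesssim\lambda^r\Big(\sqrt{pm}+\frac{pm}{\sqrt\Lambda}\Big),\qquad
 \|A_\lambda^{-1/2}g_D\|_{(p)}\lesssim p\lambda^r .
\end{equation}
The second bound follows from the first with $m=1$.

We split the error of $\fb^0_{D,\tau}$ into a deterministic bias and a centered average of the independent vectors $Z_j=A_\tau^{1/2}(f_{D_j,\tau}-f_\tau)$.

\begin{proposition}\label{prop:dkrr}
Let $\tau\ge\lambda$ and $\eta_\tau\le\frac16$. Then $Z_j=P_{j,\tau}A_\tau^{-1/2}g_{j,\tau}$, and
\[
 \|A_\tau^{1/2}(E\fb^0_{D,\tau}-f_\rho)\|_K\le\tfrac32a_\tau,\qquad
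 \|Z_j\|_{(2)}\le3a_\tau+2\gamma\sqrt{\cN(\tau)/n}.
\]
\end{proposition}

\begin{proof}
Let $R=(L_j+\tau I)^{-1}$. The identity for $Z_j$ follows from $f_{D_j,\tau}-f_\tau=Rg_{j,\tau}$. With $\zeta=v_j-L_jf_\rho$,
\[
 A_\tau^{1/2}(f_{D_j,\tau}-f_\rho)=-P_{j,\tau}\,\tau A_\tau^{-1/2}f_\rho+A_\tau^{1/2}R\zeta .
\]
Given the inputs, $\zeta$ is centered and its covariance is at most $\gamma^2L_j/n$. Taking expectations and using $\|EP_{j,\tau}\|\le\frac32$ from Lemma \ref{lem:mean} gives the bias bound.

By the same lemma, the two terms on the right have second moments at most $4a_\tau^2$ and $\frac{\gamma^2}nE\Tr(A_\tau RL_jR)\le4\gamma^2\cN(\tau)/n$. Finally, $Z_j$ differs from the left side by a vector of norm $a_\tau$.
\end{proof}

\subsection{Error decomposition for DKRR($\ell$)}

The convergence of (\ref{eq:dkrrl}) depends on the local inverses only through their average.

\begin{proposition}\label{prop:contract}
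If (\ref{eq:good}) holds, then for all $\ell\ge0$,
\[
 \|A_\lambda^{1/2}(\fb^\ell_{D,\lambda}-f_{D,\lambda})\|_K\le\sqrt{3/2}\;2^{-\ell}\,\|A_\lambda^{1/2}(\fb^0_{D,\lambda}-f_{D,\lambda})\|_K .
\]
\end{proposition}

\begin{proof}
Let $w_\ell=B_D^{1/2}A_\lambda^{1/2}(\fb^\ell_{D,\lambda}-f_{D,\lambda})$. Substituting $v_D=(L_D+\lambda I)f_{D,\lambda}$ in (\ref{eq:dkrrl}) gives
\[
 w_\ell=(I-B_D^{1/2}\overline PB_D^{1/2})w_{\ell-1}.
\]
Operator convexity of the inverse gives $\overline P\succeq B_D^{-1}$. With (\ref{eq:good}) this yields $I\preceq B_D^{1/2}\overline PB_D^{1/2}\preceq\frac32I$, so $\|w_\ell\|_K\le2^{-\ell}\|w_0\|_K$. The claim follows from $\frac45I\preceq B_D\preceq\frac65I$.
\end{proof}

\subsection{Error decomposition for SDKRR}

Write $\fb^0_{D,\mu}-f_\lambda=b+z$, where
\[
 b=E\fb^0_{D,\mu}-f_\lambda,\qquad z=\fb^0_{D,\mu}-E\fb^0_{D,\mu}.
\]
The part $b$ may be large but is deterministic. The part $z$ depends on $D$ but will be shown to be small. Put $\psi_x=A_\lambda^{-1/2}K_x$ and $W_j(f)=A_\lambda^{-1/2}(\xi_j\otimes\xi_j-L_j)f$, and let $E_\varepsilon$ denote expectation over the signs.

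\begin{proposition}\label{prop:sdkrr}
If $n\lambda<6\kappa^2$, then
\begin{equation}\label{eq:decomp}
 A_\lambda^{1/2}(\fh-f_\lambda)=\widetilde P\Big[\avg W_j(b)+\avg W_j(z)+A_\lambda^{-1/2}g_D\Big].
\end{equation}
Moreover, for any $f\in\HK$ that depends only on $D$,
\begin{equation}\label{eq:condvar}
 E_\varepsilon\|W_j(f)\|_K^2\le\frac2{n^2}\sum_{i\ne k}f(x_{kj})^2\,\|\psi_{x_{ij}}\|_K^2 .
\end{equation}
\end{proposition}

\begin{proof}
The bracket in (\ref{eq:sdkrr}) equals $(L_D+\lambda I)(b+z)-g_D$. Hence
\[
 \fh-f_\lambda=(\Lt+\lambda I)^{-1}\big[(\Lt-L_D)(b+z)+g_D\big],
\]
which is (\ref{eq:decomp}). By (\ref{eq:offdiag}),
\begin{equation}\label{eq:chaos}
 W_j(f)=\frac1n\sum_{i<k}\varepsilon_{ij}\varepsilon_{kj}\big[f(x_{kj})\psi_{x_{ij}}+f(x_{ij})\psi_{x_{kj}}\big].
\end{equation}
The products $\varepsilon_{ij}\varepsilon_{kj}$, $i<k$, are orthonormal. So (\ref{eq:condvar}) follows from $\|w+w'\|_K^2\le2\|w\|_K^2+2\|w'\|_K^2$.
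\end{proof}

\section{Proofs}\label{sec:proofs}

\subsection{Optimal learning rates for DKRR($\ell$) in probability}

We first show that the fluctuation $z$ has the optimal order for every $m$.

\begin{proposition}\label{prop:z}
For all $m$ and all $2\le p\le8\Lambda^{1/4}$, we have $\|A_\mu^{1/2}z\|_{(p)}\lesssim p\lambda^r$.
\end{proposition}

\begin{proof}
By (\ref{eq:mu}), $\eta_\mu\le\min\{\frac16,\kappa^2m/\Lambda\}$. In particular, $\eta_\mu\lesssim\sqrt{m/\Lambda}$. Apply Proposition \ref{prop:dkrr} with $\tau=\mu$, and note that $A_\mu^{1/2}z=\frac1m\sum_j(Z_j-EZ_j)$.

If $\mu=\lambda$, then $a_\mu\lesssim\lambda^r$ by (\ref{eq:approx}). Otherwise $a_\mu\lesssim n^{-1/2}\lesssim\sqrt m\,\lambda^r$ by (\ref{eq:approx}) and (\ref{eq:rel}). In both cases $\|Z_j\|_{(2)}\lesssim\sqrt m\,\lambda^r$.

Let $q=p+\log m$, so that $q+\log N\lesssim\Lambda^{1/4}$. H\"older's inequality, Lemma \ref{lem:crude} and (\ref{eq:g}) give
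\[
 \|Z_j\|_{(q)}\le\|P_{j,\mu}\|_{(2q)}\|A_\mu^{-1/2}g_{j,\mu}\|_{(2q)}
 \lesssim\lambda^r(1+\eta_\mu\Lambda^{1/4})\big(\sqrt{qm}+m\Lambda^{-1/4}\big).
\]
Here $(1+\eta_\mu\Lambda^{1/4})m\Lambda^{-1/4}\lesssim m$ and $\eta_\mu\Lambda^{1/4}\sqrt{qm}\lesssim m\sqrt q\,\Lambda^{-1/4}\lesssim m$. Also $\sqrt{qm}\le q+m\lesssim p+m$. Thus $\|Z_j\|_{(q)}\lesssim\lambda^r(p+m)$, and Lemma \ref{lem:vec}(b) gives the claim.
\end{proof}

If $n\lambda\ge6\kappa^2$, then $\mu=\lambda$, and Propositions \ref{prop:dkrr} and \ref{prop:z} yield
\begin{equation}\label{eq:zero}
 \|A_\lambda^{1/2}(\fb^0_{D,\lambda}-f_\rho)\|_{(p)}\lesssim p\lambda^r,\qquad 2\le p\le8\Lambda^{1/4}.
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Condition (\ref{eq:new}) says that $n\lambda\ge30\kappa^2$, so (\ref{eq:zero}) holds. Its case $m=1$ gives the same bound for $f_{D,\lambda}$. Take $C_1=\max\{4,2C_*\}$ and $p=2\log(4/\delta)$, so that $2\le p\le2\Lambda^{1/4}$.

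By Markov's inequality, $\|X\|\le e\|X\|_{(p)}$ outside an event of probability $e^{-p}\le\delta/4$. Hence, with confidence $1-\delta/2$,
\[
 \|A_\lambda^{1/2}(\fb^0_{D,\lambda}-f_\rho)\|_K+\|A_\lambda^{1/2}(f_{D,\lambda}-f_\rho)\|_K\lesssim\lambda^r\log\frac4\delta .
\]
By Lemma \ref{lem:avg}, (\ref{eq:good}) also holds with confidence $1-\delta/2$. On the intersection of these events, Proposition \ref{prop:contract} and $\|f\|_\rho\le\|A_\lambda^{1/2}f\|_K$ give the second assertion for all $\ell$. The first follows by the triangle inequality.
\end{proof}

\subsection{Sharpness of the range for DKRR($\ell$)}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Let $\mathcal X=\{0,1,2\}$, with $K(x,x')=1$ for $x=x'$ and $K(x,x')=0$ otherwise. Let $\rho_X$ have masses
\[
 \omega_1=\frac1{4n},\qquad\omega_2=\frac1{192n},\qquad\omega_0=1-\omega_1-\omega_2 .
\]
Let $y=f_\rho(x)$, where $f_\rho(0)=0$ and $f_\rho(i)=\omega_i^{r-1/2}$ for $i=1,2$. There is no noise, so Assumption \ref{as:1} holds. Since $L_K$ multiplies $f(i)$ by $\omega_i$, we have $\cN(\tau)\le\min\{3,1/\tau\}\le3\tau^{-s}$. Assumption \ref{as:3} holds with $h_\rho=(0,\omega_1^{-1/2},\omega_2^{-1/2})$, whose norm is $\sqrt2$.

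Let $\hat\omega_{ij}$ and $\hat\omega_i$ be the relative frequencies of $i$ in $D_j$ and in $D$. For $\tau>0$ put
\[
 \theta_i=(\hat\omega_i+\tau)\,\avg\frac1{\hat\omega_{ij}+\tau}-1,\qquad d_i=\frac{\tau f_\rho(i)}{\hat\omega_i+\tau}.
\]
Convexity gives $\theta_i\ge0$, and clearly $\theta_i\le\hat\omega_i/\tau$. All operators in (\ref{eq:dkrrl}) are diagonal. We have $f_{D,\tau}(i)=f_\rho(i)-d_i$ and $\fb^0_{D,\tau}(i)=f_{D,\tau}(i)-\theta_id_i$, and each round multiplies the difference from $f_{D,\tau}(i)$ by $-\theta_i$. Therefore
\begin{equation}\label{eq:exact}
 f_\rho(i)-\fb^\ell_{D,\tau}(i)=d_i\big[1-(-\theta_i)^{\ell+1}\big].
\end{equation}
By Chernoff's bounds, $\omega_i/2\le\hat\omega_i\le2\omega_i$ for $i=1,2$ with probability at least $1-4e^{-N\omega_2/8}=1-4e^{-m/1536}$. This event does not depend on $\tau$ or $\ell$, and we assume that it occurs.

Suppose $\tau\le1/(48n)$. The point $1$ appears at most $2N\omega_1=m/2$ times, so at least half of the machines miss it. Hence $1+\theta_1\ge(\hat\omega_1+\tau)/(2\tau)\ge3$, and
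\[
 |1-(-\theta_1)^{\ell+1}|\ge\theta_1-1\ge\frac{1+\theta_1}3\ge\frac{\hat\omega_1+\tau}{6\tau}.
\]
By (\ref{eq:exact}), $\|\fb^\ell_{D,\tau}-f_\rho\|_\rho\ge\sqrt{\omega_1}f_\rho(1)/6\ge n^{-r}/24$.

Suppose $\tau>1/(48n)$. Then $\hat\omega_2\le\tau/2$, so $\theta_2\le\frac12$ and $d_2\ge\frac23f_\rho(2)$. By (\ref{eq:exact}), $\|\fb^\ell_{D,\tau}-f_\rho\|_\rho\ge\sqrt{\omega_2}f_\rho(2)/3\ge n^{-r}/576$.
\end{proof}

\subsection{Optimal learning rates for arbitrarily many machines}

\begin{proof}[Proof of Theorem \ref{thm:main}]
We prove that
\begin{equation}\label{eq:goal}
 \|A_\lambda^{1/2}(\fh-f_\rho)\|_{(p)}\lesssim p^2\lambda^r,\qquad2\le p\le2\Lambda^{1/4}.
\end{equation}
The case $p=2$ gives the bound in expectation. Markov's inequality with $p=2\log(4/\delta)$ gives the bound in probability.

If $n\lambda\ge6\kappa^2$, then (\ref{eq:goal}) follows from (\ref{eq:zero}). Assume therefore that $n\lambda<6\kappa^2$, so that
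\begin{equation}\label{eq:regime}
 \mu=6\kappa^2/n,\qquad \cN(\lambda)\lesssim\Lambda\lesssim m .
\end{equation}
We bound the first two terms in the bracket of (\ref{eq:decomp}) for $2\le p\le4\Lambda^{1/4}$. Let $q=p+\log m\lesssim\Lambda^{1/4}$.

\emph{The term containing $b$.} Since $A_\mu\preceq(\mu/\lambda)A_\lambda$, Proposition \ref{prop:dkrr} and (\ref{eq:approx}) give
\[
 \|A_\mu^{1/2}b\|_K\le\tfrac32a_\mu+\sqrt{\mu/\lambda}\,a_\lambda\lesssim\sqrt\mu .
\]
Thus $\|b\|_\rho\lesssim n^{-1/2}$ and $\|b\|_\infty\le\kappa\|b\|_K\lesssim1$. As $b$ is deterministic, the vectors $W_j(b)$ are independent, identically distributed and centered. In (\ref{eq:condvar}) the inputs $x_{ij}$ and $x_{kj}$ are independent because $i\ne k$. Hence
\[
 E\|W_j(b)\|_K^2\le2\|b\|_\rho^2\,\cN(\lambda)\lesssim\frac{\cN(\lambda)}n\lesssim m\lambda^{2r}.
\]
For the higher moment, write $W_j(b)=V-E_\varepsilon V$ with $V=\ip{\xi_j}bA_\lambda^{-1/2}\xi_j$. Lemma \ref{lem:vec}(a), applied to $\varepsilon b(x)$ and to $\varepsilon\psi_x$, gives
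\[
 \|\ip{\xi_j}b\|_{(2q)}\lesssim\sqrt q\,\|b\|_\rho+\frac{q\|b\|_\infty}{\sqrt n}\lesssim\frac q{\sqrt n},\qquad
 \|A_\lambda^{-1/2}\xi_j\|_{(2q)}\lesssim\sqrt{q\cN(\lambda)}+\frac q{\sqrt{n\lambda}} .
\]
By H\"older's inequality, (\ref{eq:rel}) and (\ref{eq:regime}),
\[
 \|W_j(b)\|_{(q)}\le2\|V\|_{(q)}\lesssim q^2\Big(\sqrt{\frac{\cN(\lambda)}n}+\frac1{n\sqrt\lambda}\Big)
 \lesssim\sqrt\Lambda\,\lambda^r\Big(\sqrt m+\frac m{\sqrt\Lambda}\Big)\lesssim m\lambda^r .
\]
Lemma \ref{lem:vec}(b) now yields
\begin{equation}\label{eq:bterm}
 \Big\|\avg W_j(b)\Big\|_{(p)}\lesssim p\lambda^r .
\end{equation}

\emph{The term containing $z$.} Condition on $D$, which fixes $z$. By (\ref{eq:chaos}), $X=\frac1m\sum_jW_j(z)$ is a vector-valued Rademacher chaos of degree two. Any such chaos satisfies $(E_\varepsilon\|X\|_K^p)^{1/p}\le(p-1)(E_\varepsilon\|X\|_K^2)^{1/2}$ \citep[Theorem 3.2.2]{delaPena1999}.

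Let $\cN_j=\frac1n\sum_i\|\psi_{x_{ij}}\|_K^2$ and $S=\frac1m\max_j\cN_j$. The $W_j(z)$ are conditionally independent and centered, so (\ref{eq:condvar}) gives
\[
 E_\varepsilon\|X\|_K^2\le\frac2{m^2}\sum_{j=1}^m\cN_j\ip z{L_jz}\le2S\ip z{L_Dz}\le2S\,\|B_D\|\,\|A_\mu^{1/2}z\|_K^2 .
\]
H\"older's inequality then implies
\[
 \|X\|_{(p)}\le\sqrt2\,p\,\|S\|_{(2p)}^{1/2}\,\|B_D\|_{(2p)}^{1/2}\,\|A_\mu^{1/2}z\|_{(2p)} .
\]
The variable $\|\psi_x\|_K^2$ has mean $\cN(\lambda)$ and is bounded by $\kappa^2/\lambda$. Lemma \ref{lem:vec}(a) with $\sigma^2=\kappa^2\cN(\lambda)/\lambda$ and $U=\kappa^2/\lambda$ gives $\|\cN_j\|_{(2q)}\lesssim\cN(\lambda)+q/(n\lambda)$. Since $m^{1/(2q)}\le e$, (\ref{eq:regime}) yields
\[
 \|S\|_{(2p)}\le\frac em\|\cN_1\|_{(2q)}\lesssim\frac{\cN(\lambda)}m+\frac q\Lambda\lesssim1 .
\]
Also $\|B_D\|_{(2p)}\lesssim1$ by Lemma \ref{lem:crude}, and $\|A_\mu^{1/2}z\|_{(2p)}\lesssim p\lambda^r$ by Proposition \ref{prop:z}. Therefore
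\begin{equation}\label{eq:zterm}
 \Big\|\avg W_j(z)\Big\|_{(p)}\lesssim p^2\lambda^r .
\end{equation}

\emph{Conclusion.} Let $2\le p\le2\Lambda^{1/4}$. Apply H\"older's inequality to (\ref{eq:decomp}), and use Lemma \ref{lem:sketch}, (\ref{eq:g}), (\ref{eq:bterm}) and (\ref{eq:zterm}) at order $2p$. This gives $\|A_\lambda^{1/2}(\fh-f_\lambda)\|_{(p)}\lesssim p^2\lambda^r$. Adding $a_\lambda\lesssim\lambda^r$ proves (\ref{eq:goal}).
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:as}]
For large $N$, Theorem \ref{thm:main} applies with $\delta=N^{-2}$. The Borel--Cantelli lemma gives the claim.
\end{proof}

\section*{Appendix A: Proofs of Lemmas in Section \ref{sec:tools}}

We use the following published inequalities.

\medskip\noindent
\textbf{(I)} (\citealp{Minsker2017}; see also \citealp{Dicker2017} for this form.) Let $X_i$ be finitely many independent, centered, self-adjoint Hilbert--Schmidt operators with $\|X_i\|\le U$, $\|\sum EX_i^2\|\le V$ and $\Tr\sum EX_i^2\le VW$, where $W\ge1$. For $u\ge1$, with confidence $1-14We^{-u}$,
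\[
 \Big\|\sum X_i\Big\|\le\sqrt{2Vu}+\tfrac23Uu .
\]

\noindent
\textbf{(II)} \citep[Theorems 3.3 and 4.1]{Pinelis1994}. Let $X_i$ be finitely many independent centered vectors in a separable Hilbert space. If $\sum E\|X_i\|^k\le\frac12k!\,VU^{k-2}$ for all $k\ge2$, then for $t>0$ the probability that $\|\sum X_i\|\ge t$ is at most $2\exp(-t^2/(2V+2Ut))$. Without this condition, for $p\ge2$ and an absolute constant $c$,
\[
 \Big\|\sum X_i\Big\|_{(p)}\le c\sqrt p\,\Big(\sum E\|X_i\|^2\Big)^{1/2}+cp\,\Big\|\max_i\|X_i\|\Big\|_{(p)} .
\]

\noindent
\textbf{(III)} \citep{Bousquet2002}. Let $\xi_1,\dots,\xi_m$ be independent copies of $\xi$, and let $\mathcal G$ be a separable class of functions with values in $[0,U]$ and $Eg(\xi)^2\le V$. Put $Z=\sup_{g\in\mathcal G}[Eg(\xi)-\frac1m\sum_jg(\xi_j)]$. For $u>0$, with confidence $1-e^{-u}$,
\[
 Z\le EZ+\sqrt{\frac{2u(V+2U\,EZ)}m}+\frac{Uu}{3m}\le2EZ+\sqrt{\frac{2Vu}m}+\frac{4Uu}{3m}.
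\]

\begin{proof}[Proof of Lemma \ref{lem:crude}]
Let $T=A_\tau^{-1}L_K$ and $w_i=A_\tau^{-1/2}K_{x_{ij}}$. Then $B_{j,\tau}-I=\sum_iX_i$ with $X_i=(w_i\otimes w_i-T)/n$. These operators are centered, $\|X_i\|\le\eta_\tau$, and $\sum EX_i^2\preceq\eta_\tau T$. Since $\|T\|\le1$ and $\Tr T\le C_0N$, inequality (I) gives the first bound. The second is the first for the whole sample.

For the third, apply the first bound at $\tau'=\tau(1+16\eta_\tau u)$. Then $\eta_{\tau'}u\le\frac1{16}$, and $\chi(\frac1{16})<\frac12$. So, with confidence $1-\pi(u)$,
\[
 A_\tau\preceq A_{\tau'}\preceq2(L_j+\tau'I)\preceq2(\tau'/\tau)(L_j+\tau I),
\]
which gives $\|P_{j,\tau}\|\le2\tau'/\tau$. The moment bounds follow by setting $u=\log(14C_0N)+t$ and integrating the tail $e^{-t}$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:mean}]
Write $A$, $P$, $\eta$ for $A_\tau$, $P_{j,\tau}$, $\eta_\tau$. Let $T=A^{-1}L_K$ and $a=\|EP\|$, which is finite. Put $k=K_{x_{1j}}$ and
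\[
 R_-=\big(L_j-\tfrac1nk\otimes k+\tau I\big)^{-1},\qquad\beta=\tfrac1n\ip k{R_-k}\in[0,\eta].
\]
The operator $R_-$ is independent of $k$. The Sherman--Morrison formula and $\frac1nk\otimes k\preceq\eta\tau I$ give
\begin{equation}\label{eq:sm}
 Rk=R_-k-\beta Rk,\qquad R\preceq R_-\preceq(1+\eta)R .
\end{equation}
By exchangeability, $E[RL_j]=E[(Rk)\otimes k]$ and $E[RL_jR]=E[(Rk)\otimes(Rk)]$. Taking expectations in $I=R(L_j+\tau I)$ and using (\ref{eq:sm}), we get
\[
 I=\tau E[R]+E[R_-]L_K-E[\beta\,(Rk)\otimes k].
\]
Multiply by $A^{1/2}$ on the left and by $A^{-1/2}$ on the right, and rearrange:
\[
 EP-I=-A^{1/2}E[R_--R]A^{1/2}\,T+E\big[\beta\,(A^{1/2}Rk)\otimes(A^{-1/2}k)\big].
\]
By (\ref{eq:sm}), the first term has norm at most $\eta a$. For unit vectors $w,w'$, the Cauchy--Schwarz inequality and $RL_jR\preceq R$ give
\[
 \big|E\big[\beta\ip w{A^{1/2}Rk}\ip{A^{-1/2}k}{w'}\big]\big|
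 \le\eta\,\ip w{E[P]w}^{1/2}\ip{w'}{Tw'}^{1/2}\le\eta\sqrt a .
\]
Thus $\|EP-I\|\le\eta(a+\sqrt a)$. If $a\ge1$, this implies $a\le1+a/3$. Hence $a\le\frac32$ in all cases, and $\|EP-I\|\le3\eta$.

For the second bound, let $k'=K_{x'}$ with $x'\sim\rho_X$ independent of $D_j$. Put $L_+=L_j+\frac1nk'\otimes k'$ and $R_+=(L_++\tau I)^{-1}$. As in (\ref{eq:sm}), $Rk'=(1+\beta')R_+k'$ with $0\le\beta'\le\eta$. Exchangeability of the $n+1$ inputs gives
\[
 E[RL_KR]=E[(Rk')\otimes(Rk')]\preceq(1+\eta)^2\frac n{n+1}E[R_+L_+R_+]\preceq(1+\eta)^2E[R],
\]
where we used $R_+L_+R_+\preceq R_+\preceq R$. Since $\tau R^2\preceq R$,
\[
 E[P^2]=A^{1/2}E[RAR]A^{1/2}\preceq\big(1+(1+\eta)^2\big)E[P]\preceq4I .
\]

Finally, $\Tr(ARL_jR)\le\Tr(L_KR)+\Tr(RL_j)$. We have $E\Tr(L_KR)=\Tr(T\,EP)\le\frac32\cN(\tau)$. By (\ref{eq:sm}),
\[
 E\Tr(RL_j)=E\ip k{Rk}\le E\ip k{R_-k}=E\Tr(L_KR_-)\le\tfrac76\cdot\tfrac32\,\cN(\tau).
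\]
The sum of the two bounds is less than $4\cN(\tau)$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:avg}]
Write $P_j=P_{j,\lambda}$ and $\eta=\eta_\lambda=\kappa^2m/\Lambda\le\frac1{30}$. Set $u=\sqrt\Lambda/(400\kappa)$, so that
\begin{equation}\label{eq:u}
 \eta u^2/m=\kappa^2u^2/\Lambda=400^{-2}.
\end{equation}
As $\Lambda$ is a positive power of $N$, we have $N^4e^{-u}\lesssim\exp(-\Lambda^{1/4})$. It therefore suffices to bound the failure probability by a multiple of $N^4e^{-u}$. Enlarging $C_*$ makes the lemma vacuous for bounded $N$, so we may assume that $u\ge1$ and $\pi(u)\le\frac1{20}$.

Since $\kappa^2u/\Lambda\le\frac1{100}$ and $\chi(\frac1{100})<\frac15$, Lemma \ref{lem:crude} gives $\|B_D-I\|\le\frac15$ with confidence $1-\pi(u)$. If $\eta u\le\frac1{100}$, the same argument gives $\|B_{j,\lambda}-I\|\le\frac15$ for all $j$ with confidence $1-m\pi(u)$, and then $\overline P\preceq\frac54I$.

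Suppose now that $\eta u>\frac1{100}$. Then $u/m\le\frac1{1600}$ by (\ref{eq:u}), and $Q:=2+32\eta u\le232\eta u$. Define
\[
 Y_j=(P_j-I)\mathbf 1\{\|P_j\|\le Q\},
\]
so that $\|Y_j\|\le Q$. By Lemma \ref{lem:crude}, $\overline P=I+\frac1m\sum_jY_j$ with confidence $1-m\pi(u)$. By Lemma \ref{lem:mean},
\[
 EY_j\preceq EP_j-(1-\pi(u))I\preceq\tfrac3{20}I,\qquad EY_j^2\preceq EP_j^2+I\preceq5I .
\]
The Hilbert--Schmidt norm of $P_j-I=P_j(I-B_{j,\lambda})$ is at most $(1+\kappa^2/\lambda)\,2\kappa^2/\lambda\le4\kappa^4N^2$. Apply (I) to $(Y_j-EY_j)/m$ with $U=2Q/m$, $V=5/m$ and $W=4\kappa^8N^4$. With confidence $1-56\kappa^8N^4e^{-u}$,
\[
 \Big\|\avg(Y_j-EY_j)\Big\|\le\sqrt{\frac{10u}m}+\frac{4Qu}{3m}\le\frac1{\sqrt{160}}+\frac{310}{400^2}<\frac1{10}.
\]
On the intersection of these events, $\overline P\preceq(1+\frac3{20}+\frac1{10})I=\frac54I$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:sketch}]
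By assumption, $\eta_\lambda>\frac16$. Put
\[
 \nu=19\eta_\lambda=19\kappa^2m/\Lambda,\qquad c_*=(2^{13}\cdot19\,\kappa^2C_0)^{1/s},\qquad\tau=c_*\lambda .
\]
Assumption \ref{as:2} and $\lambda^{-s}\le\Lambda$ give $\nu\cN(\tau)/m\le2^{-13}$.

Let $\mathcal F=\{f\in\HK:\|A_\tau^{1/2}f\|_K=1\}$. Each $f\in\mathcal F$ has $\|f\|_\rho\le1$ and $\|f\|_\infty^2\le\kappa^2/\lambda$. The $\xi_j$ are independent and identically distributed with $E[\xi_j\otimes\xi_j]=L_K$, and
\[
 E\ip{\xi_j}f^4\le3\|f\|_\rho^4+\tfrac1nE[f(x)^4]\le3+\eta_\lambda\le\nu .
\]
Let $\varphi(t)=\min\{t^2,2\nu\}$. Since $t^2-\varphi(t)\le t^4/(8\nu)$, we have $E\varphi(\ip{\xi_j}f)\ge\|f\|_\rho^2-\frac18$. Define
\[
 Z=\sup_{f\in\mathcal F}\Big[E\varphi(\ip{\xi_1}f)-\avg\varphi(\ip{\xi_j}f)\Big].
\]
The function $\varphi$ is $2\sqrt{2\nu}$-Lipschitz and vanishes at $0$. Let $\varepsilon_j'$ be new independent signs. Symmetrization and the contraction principle \citep[Chapter 4]{Ledoux1991} give
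\[
 EZ\le4\sqrt{2\nu}\;E\Big\|\avg\varepsilon'_jA_\tau^{-1/2}\xi_j\Big\|_K\le\sqrt{\frac{32\,\nu\cN(\tau)}m}\le\frac1{16}.
\]
Apply (III) with $U=2\nu$, $V=\nu$ and $u=m/(128\nu)=\Lambda/(2432\kappa^2)$. With confidence $1-e^{-u}$, we get $Z\le\frac18+\frac18+\frac1{48}<\frac38$. On this event, every $f\in\mathcal F$ satisfies
\[
 \ip f{(\Lt+\tau I)f}\ge\|f\|_\rho^2-\tfrac18-\tfrac38+\tau\|f\|_K^2=\tfrac12 .
\]
Hence $\Lt+\lambda I\succeq c_*^{-1}(\Lt+\tau I)\succeq(2c_*)^{-1}A_\lambda$, that is, $\|\widetilde P\|\le2c_*$. The bound $\|\widetilde P\|\le1+\kappa^2N$ always holds. For $p\le4\Lambda^{1/4}$ we conclude that
\[
 \|\widetilde P\|_{(p)}\le2c_*+(1+\kappa^2N)\exp\big(-\Lambda^{3/4}/(9728\kappa^2)\big)\lesssim1 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:vec}]
For (a), note that $E\|Z-EZ\|^k\le2^kE\|Z\|^k$, and integrate the tail bound in (II).

For (b), let $q=p+\log m$. If $p>m$, the triangle inequality bounds the left side by $2\|Z\|_{(q)}\le4ap$. If $p\le m$, then
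\[
 \Big\|\max_{j\le m}\|Z_j-EZ\|\Big\|_{(p)}\le2m^{1/q}\|Z\|_{(q)}\le4eam,
\]
and the moment bound in (II) shows that the left side is at most $ca(\sqrt p+4ep)$.
\end{proof}

\section*{Appendix B: Training and Testing Flows for SDKRR}

We describe SDKRR for $n\lambda<6\kappa^2$ in the model of \citet[Appendix B]{LWZ2020}, in which the machines share their inputs in order to evaluate each other's functions. The sign vectors $\varepsilon_j=(\varepsilon_{ij})_{i=1}^n$ are shared as well. Let $\mathbb K_{kj}$ be the $n\times n$ kernel matrix between the inputs of $D_k$ and those of $D_j$, and let $y_j$ be the output vector of $D_j$. Step 3 of SDKRR uses the Woodbury identity: for $G\in\HK$,
\[
 (\Lt+\lambda I)^{-1}G=\frac1\lambda\Big(G-\sum_{j=1}^mc_j\xi_j\Big),\qquad
 c=(\Gamma+m\lambda I)^{-1}\big(\ip{\xi_k}G\big)_{k=1}^m,
\]
where $\Gamma_{kj}=\ip{\xi_k}{\xi_j}=\varepsilon_k^\top\mathbb K_{kj}\varepsilon_j/n$.

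\medskip\noindent\textbf{Training flow.}

Step 1 (local process). Machine $j$ computes $\alpha_j=(\mathbb K_{jj}+n\mu I)^{-1}y_j$. It sends the vectors $\mathbb K_{kj}\alpha_j$, $1\le k\le m$, and column $j$ of $\Gamma$.

Step 2 (initial estimator). The global machine sends $F_k=\frac1m\sum_j\mathbb K_{kj}\alpha_j$ to machine $k$.

Step 3 (gradient). Machine $j$ forms its block $t_j=(F_j-y_j)/N+\lambda\alpha_j/m$ of the coefficients of the global gradient $G$. It sends the numbers $n^{-1/2}\varepsilon_k^\top\mathbb K_{kj}t_j$, $1\le k\le m$, whose sums over $j$ are the $\ip{\xi_k}G$.

Step 4 (final estimator). The global machine computes $c$ and sends $c_j$ to machine $j$. That machine stores $\hat\alpha_j=\alpha_j/m-(t_j-c_j\varepsilon_j/\sqrt n)/\lambda$.

\medskip\noindent\textbf{Testing flow.} For a query $x$, machine $j$ returns the number $\sum_i(\hat\alpha_j)_iK(x_{ij},x)$. The sum of these $m$ numbers is $\fh(x)$.

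\medskip
If a kernel evaluation has unit cost, training takes $O(n^3+nN)$ operations on each local machine and $O(mN+m^3)$ on the global machine. Both are $O(N^{3/2})$ when $m\asymp\sqrt N$.

\begin{thebibliography}{99}

\bibitem[Bousquet(2002)]{Bousquet2002}
O.~Bousquet. A Bennett concentration inequality and its application to suprema of empirical processes. \emph{C. R. Math. Acad. Sci. Paris}, 334:495--500, 2002.

\bibitem[Caponnetto and De~Vito(2007)]{Caponnetto2007}
A.~Caponnetto and E.~De~Vito. Optimal rates for the regularized least-squares algorithm. \emph{Found. Comput. Math.}, 7:331--368, 2007.

\bibitem[Chang et~al.(2017)]{Chang2017}
X.~Chang, S.~B.~Lin, and D.~X.~Zhou. Distributed semi-supervised learning with kernel ridge regression. \emph{J. Mach. Learn. Res.}, 18(46):1--22, 2017.

\bibitem[Clarkson and Woodruff(2013)]{Clarkson2013}
K.~L.~Clarkson and D.~P.~Woodruff. Low rank approximation and regression in input sparsity time. In \emph{STOC}, 2013.

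\bibitem[de~la Pe\~na and Gin\'e(1999)]{delaPena1999}
V.~H.~de~la Pe\~na and E.~Gin\'e. \emph{Decoupling: From Dependence to Independence}. Springer, 1999.

\bibitem[Derezi\'nski et~al.(2021)]{Derezinski2021}
M.~Derezi\'nski, Z.~Liao, E.~Dobriban, and M.~W.~Mahoney. Sparse sketches with small inversion bias. In \emph{COLT}, 2021. arXiv:2011.10695.

\bibitem[Dicker et~al.(2017)]{Dicker2017}
L.~H.~Dicker, D.~P.~Foster, and D.~Hsu. Kernel ridge vs.\ principal component regression: Minimax bounds and the qualification of regularization operators. \emph{Electron. J. Stat.}, 11:1022--1047, 2017.

\bibitem[Huang and Huo(2015)]{Huang2015}
C.~Huang and X.~Huo. A distributed one-step estimator. arXiv:1511.01443, 2015.

\bibitem[Koltchinskii and Mendelson(2015)]{Koltchinskii2015}
V.~Koltchinskii and S.~Mendelson. Bounding the smallest singular value of a random matrix without concentration. \emph{Int. Math. Res. Not.}, 2015(23):12991--13008, 2015.

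\bibitem[Ledoux and Talagrand(1991)]{Ledoux1991}
M.~Ledoux and M.~Talagrand. \emph{Probability in Banach Spaces}. Springer, 1991.

\bibitem[Li et~al.(2023)]{Li2023}
J.~Li, Y.~Liu, and W.~Wang. Optimal convergence rates for distributed Nystr\"om approximation. \emph{J. Mach. Learn. Res.}, 24(141):1--39, 2023.

\bibitem[Li et~al.(2024)]{Li2024}
J.~Li, Y.~Liu, W.~Wang, H.~Wu, and W.~Wang. FedNS: A fast sketching Newton-type algorithm for federated learning. arXiv:2401.02734, 2024.

\bibitem[Lin and Cevher(2020)]{LinCevher2020}
J.~Lin and V.~Cevher. Optimal convergence for distributed learning with stochastic gradient methods and spectral algorithms. \emph{J. Mach. Learn. Res.}, 21, 2020.

\bibitem[Lin et~al.(2017)]{Lin2017}
S.~B.~Lin, X.~Guo, and D.~X.~Zhou. Distributed learning with regularized least squares. \emph{J. Mach. Learn. Res.}, 18(92):1--31, 2017.

\bibitem[Lin et~al.(2020)]{LWZ2020}
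S.~B.~Lin, D.~Wang, and D.~X.~Zhou. Distributed kernel ridge regression with communications. \emph{J. Mach. Learn. Res.}, 21(93):1--38, 2020. arXiv:2003.12210.

\bibitem[Liu et~al.(2018)]{Liu2018}
M.~Liu, Z.~Shang, and G.~Cheng. How many machines can we use in parallel computing for kernel ridge regression? arXiv:1805.09948, 2018.

\bibitem[Liu et~al.(2021)]{Liu2021}
Y.~Liu, J.~Liu, and S.~Wang. Effective distributed learning with random features: Improved bounds and algorithms. In \emph{ICLR}, 2021.

\bibitem[Meng et~al.(2026)]{Meng2026}
J.~Y.~Meng, Y.~Mao, and Z.~C.~Guo. Generalization analysis of distributed kernel-based robust gradient descent algorithms. arXiv:2609.11712, 2026.

\bibitem[Minsker(2017)]{Minsker2017}
S.~Minsker. On some extensions of Bernstein's inequality for self-adjoint operators. \emph{Stat. Probab. Lett.}, 127:111--119, 2017.

\bibitem[Mourtada and Rosasco(2022)]{Mourtada2022}
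J.~Mourtada and L.~Rosasco. An elementary analysis of ridge regression with random design. \emph{C. R. Math.}, 360:1055--1063, 2022.

\bibitem[M\"ucke and Blanchard(2018)]{Mucke2018}
N.~M\"ucke and G.~Blanchard. Parallelizing spectrally regularized kernel algorithms. \emph{J. Mach. Learn. Res.}, 19:1--29, 2018.

\bibitem[Niu et~al.(2025)]{Niu2025}
C.~Niu, Z.~Liao, Z.~Ling, and M.~W.~Mahoney. Fundamental bias in inverting random sampling matrices with application to sub-sampled Newton. arXiv:2502.13583, 2025.

\bibitem[Oliveira(2016)]{Oliveira2016}
R.~I.~Oliveira. The lower tail of random quadratic forms with applications to ordinary least squares. \emph{Probab. Theory Related Fields}, 166:1175--1194, 2016.

\bibitem[Park et~al.(2024)]{Park2024}
S.~Park, K.~Hong, and G.~Hwang. A kernel perspective on distillation-based collaborative learning. arXiv:2410.17592, 2024.

\bibitem[Pilanci and Wainwright(2016)]{Pilanci2016}
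M.~Pilanci and M.~J.~Wainwright. Iterative Hessian sketch: Fast and accurate solution approximation for constrained least-squares. \emph{J. Mach. Learn. Res.}, 17(53):1--38, 2016.

\bibitem[Pinelis(1994)]{Pinelis1994}
I.~Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. \emph{Ann. Probab.}, 22:1679--1706, 1994.

\bibitem[Shamir et~al.(2014)]{Shamir2014}
O.~Shamir, N.~Srebro, and T.~Zhang. Communication-efficient distributed optimization using an approximate Newton-type method. In \emph{ICML}, 2014.

\bibitem[Shang and Cheng(2017)]{Shang2017}
Z.~Shang and G.~Cheng. Computational limits of a distributed algorithm for smoothing spline. \emph{J. Mach. Learn. Res.}, 18:3809--3845, 2017.

\bibitem[Sun and Wu(2020)]{SunWu2020}
H.~Sun and Q.~Wu. Optimal rates of distributed regression with imperfect kernels. arXiv:2006.16744, 2020.

\bibitem[Wang et~al.(2018)]{Wang2018}
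S.~Wang, F.~Roosta-Khorasani, P.~Xu, and M.~W.~Mahoney. GIANT: Globally improved approximate Newton method for distributed optimization. In \emph{NeurIPS}, 2018. arXiv:1709.03528.

\bibitem[Yin et~al.(2021)]{Yin2021}
R.~Yin, Y.~Liu, W.~Wang, and D.~Meng. Distributed Nystr\"om kernel learning with communications. In \emph{ICML}, PMLR 139:12019--12028, 2021.

\bibitem[Zhang et~al.(2015)]{Zhang2015}
Y.~Zhang, J.~Duchi, and M.~Wainwright. Divide and conquer kernel ridge regression: A distributed algorithm with minimax optimal rates. \emph{J. Mach. Learn. Res.}, 16:3299--3340, 2015.

\end{thebibliography}
\end{document}
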